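\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[noend,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\slog}{slog}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Tstop}{T_{\mathrm{stop}}}
\newcommand{\nlo}{\underline{n}}
\newcommand{\nhi}{\overline{n}}

\title{Good Arm Identification without a Clock:\\ Local Indices Explore at a Functional Root of the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MultiTUCB algorithm for multi-thresholding good arm identification ranks arms by a \emph{local} index, which uses an arm's own rewards but neither the round number nor the confidence parameter $\delta$. We determine the price of this restriction. Let $L=\ln(1/\delta)$. An index that knows $\delta$ pulls each inferior arm $O(\ln L)$ times. For local indices, on instances whose best arm leads by more than $\Delta$, the asymptotic minimax number is $C^*f(L)$, where the $k$-fold composition of $f$ is the logarithm. Both $k$ and $C^*$ are explicit. We also characterize the fractional iterates of the logarithm that one index can attain for all gaps at once. The results apply to regret minimization as well, where local indices were recently shown to be incapable of polylogarithmic regret. MultiTUCB itself can spend $\Theta(L)$ pulls on inferior arms, contrary to its stated bound. Replacing its bonus by a super-logarithm of the pull count repairs the leading term.
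\end{abstract}

\section{Introduction}
Good arm identification asks for an arm whose mean clears a threshold. Kano et al.~\cite{kano} studied it at fixed confidence $\delta$. Their algorithm HDoC selects arms by an index with bonus $\sqrt{\ln t/(2T_i)}$, where $t$ is the round and $T_i$ counts the pulls of arm $i$. With $L=\ln(1/\delta)$, it spends order $L$ pulls certifying the best arm and $O(\ln L)$ on each other arm.

Jiang, Hashima, Hatano and Takimoto~\cite{jiang} introduced the version with $M$ thresholds, Multi-Thresholding Good Arm Identification (MTGAI). They also changed the selection rule: the bonus of their algorithm MultiTUCB is $\sqrt{2\sigma^2\ln(KMT_i)/T_i}$. The round number has disappeared, and $\delta$ has not taken its place. We call such an index \emph{local}. Their analysis again charges $O(\ln L)$ pulls to each inferior arm. The next two examples show the appeal of a local index and its danger.

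\begin{exmp}[A Priority Queue]
A testing service keeps its candidate designs in a heap. With a local index, only the key of the design just tested ever changes. The same keys serve whatever confidence level is later requested.
\end{exmp}

\begin{exmp}[One Unlucky Reward]\label{ex:counter}
Take $K=2$, $M=1$, $\sigma=1/2$, threshold $0.7$ and accuracy $\epsilon=0.01$. Arm $1$ is Bernoulli with mean $0.9$, and arm $2$ always returns $0.7$. With probability $0.1$, the first reward of arm $1$ is $0$ and its MultiTUCB index is $0.7-\sqrt{(\ln2)/2}>0$. The index of arm $2$ is always negative, so arm $1$ is never pulled again. Accepting arm $2$ takes at least $2\sigma^2L/\epsilon^2=5000L$ pulls. Hence $\E[\Tstop]\ge500L$ for every $\delta$, whereas Corollary~1 of~\cite{jiang} states $\limsup_{\delta\to0}\E[\Tstop]/L<25$.
\end{exmp}

We therefore ask: \emph{how few pulls can a local index spend on inferior arms?} The following heuristic suggests the answer. Suppose that an arm receives $f(n)$ pulls while a rival that is better by $\Delta$ receives $n$. No arm knows who its rivals are, so these exchange rates compose. An arm that looks worse by $k\Delta$ then receives $f^{[k]}(n)=f\circ\dots\circ f(n)$ pulls. This number must be at least logarithmic in $n$, because that arm might be an unlucky best arm. So $f$ should be a $k$-th \emph{functional root} of the logarithm, written $\ln^{[1/k]}$. For $k\ge2$, it grows faster than every power of $\ln n$ and more slowly than every power of $n$.

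We prove the following results.
\begin{enumerate}
\item For instances whose best arm leads by more than $\Delta$, we find the asymptotic minimax number of pulls per inferior arm, including its leading constant. It is $C^*\ln^{[1/k]}L$, with $k$ and $C^*$ given in~\eqref{eq:constants} (Theorems~\ref{thm:band} and~\ref{thm:lower}).
\item One local index can attain a prescribed fractional iterate of $\ln$ for every pair of gaps exactly when the orders of iteration sum to at most $1$ along every chain of gaps (Theorem~\ref{thm:profile}).
\item The index ``empirical gap plus super-logarithm of the pull count'' has the best possible leading term in $\E[\Tstop]$ for the stopping tests of~\cite{jiang} (Corollary~\ref{cor:simple}). We also identify the random limit of $\Tstop/L$ for MultiTUCB (Proposition~\ref{prop:tucb}).
\item Our bounds on the pulls of inferior arms also hold in regret minimization (Corollary~\ref{cor:regret}).
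\end{enumerate}

\subsection{Other Related Work}
\textbf{Local Indices.}
The closest work is by Gore and Kalyanakrishnan~\cite{gore}, on regret minimization. They show that under a local index, the inferior arms of a three-armed instance replay a two-armed instance on a compressed clock, so regret cannot be polylogarithmic on both. Our lower bound builds on this idea of composing clocks and on the change of measure of Lai and Robbins~\cite{lai}. We treat chains of any length with a fixed number of arms, and we construct matching indices. We know of no earlier determination of the optimal rate. Describing an index policy by the times at which each arm first reaches a level is classical; see~\cite{weber,lifanhong}.

\textbf{Pure Exploration.}
The selection rules of APT~\cite{locatelli} and APGAI~\cite{jourdan} are local. The indices of lil'UCB~\cite{jamieson} and MOSS~\cite{audibert} also omit the round number, but they are given $\delta$ or the horizon. Optimal or near-optimal methods for problems with several correct answers~\cite{degenne}, for one threshold~\cite{licheung} and for several objectives~\cite{xue} use global information.

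\textbf{Fractional Iteration.}
Functional roots of the exponential and the logarithm were studied by Kneser~\cite{kneser} and Szekeres~\cite{szekeres}. They also appear in circuit complexity~\cite{miltersen}. We need only the elementary piecewise construction recalled below.

\section{Preliminaries}
Fix $K\ge2$ arms, thresholds $\bm\xi\in[0,1)^M$, an accuracy $\epsilon\in(0,1]$ and $\sigma>0$. Arm $i$ yields i.i.d.\ vectors $\bm z_{i,1},\bm z_{i,2},\ldots\in\Real^M$, independently of the other arms. Their mean is $\bm\mu_i\in(0,1)^M$, and their coordinates are $\sigma$-subgaussian with arbitrary dependence. The gap of arm $i$ is $g_i=\max_m(\xi_m-\mu_i^{(m)})$, and $\hat g_{i,n}$ is its plug-in estimate from $n$ rewards. The arm is good if $g_i\le0$ and $\epsilon$-good if $g_i\le\epsilon$. With probability at least $1-\delta$, the player must output an $\epsilon$-good arm if a good arm exists, and $\bot$ if no arm is $\epsilon$-good.

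It is convenient to shift the gaps. Put
\[
R=1-\max_m\xi_m,\qquad x_i=g_i+R\in(0,1),\qquad \hat x_{i,n}=\hat g_{i,n}+R .
\]
We call $x_i$ the \emph{position} of arm $i$. Smaller is better, and good means $x_i\le R$.

\begin{proposition}[{\cite[Proposition 4]{jiang}}]\label{prop:conc}
For $r\ge0$, $\Prob(|\hat g_{i,n}-g_i|\ge r)\le2M\exp(-nr^2/(2\sigma^2))$.
\end{proposition}

\begin{definition}[Local index]
A local index is a sequence of measurable real functions $F_n$. The index of arm $i$ after $n$ pulls is $I_{i,n}=F_n(\bm z_{i,1},\ldots,\bm z_{i,n},U_i)$, where the $U_i$ are i.i.d.\ random seeds. The functions may depend on $K,M,\bm\xi,\epsilon$ and $\sigma$, but not on $\delta$.
\end{definition}

Algorithm~\ref{alg} is MultiTUCB with its index left open. Its tests are those of~\cite{jiang}, with radius
\[
\alpha(n,\delta)=\sqrt{\frac{2\sigma^2}{n}\ln\frac{\pi^2KMn^2}{3\delta}} .
\]
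Their correctness does not depend on the selection rule~\cite[Theorem 1]{jiang}. We fix the tie-breaking rule, since unrestricted tie-breaking would let a constant index imitate any algorithm.

\begin{algorithm}[ht]
\caption{MTGAI with a local index}\label{alg}
Make all arms active and pull each once\;
\While{some arm is active}{
Pull the active arm $i$ with the least $I_{i,T_i}$, ties going to the smaller label\;
Update $T_i$ and $\hat g_{i,T_i}$\;
\lIf{$\hat g_{i,T_i}+\alpha(T_i,\delta)\le\epsilon$}{output $i$ and stop}
\lIf{$\hat g_{i,T_i}-\alpha(T_i,\delta)>0$}{delete $i$}
}
Output $\bot$\;
\end{algorithm}

When no arm is $\epsilon$-good, all arms must be deleted and their order hardly matters. We therefore assume that the best arm $i^*=\arg\min_ix_i$ is unique and good. From now on $T_j$ denotes the final number of pulls of arm $j$. The \emph{waste} is
\[
W(\delta)=\frac1{K-1}\sum_{j\ne i^*}\E[T_j].
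\]
The \emph{free run} is Algorithm~\ref{alg} with both tests removed. Its pull counts after $t$ rounds are $T_j(t)$, and $V(t)$ is the corresponding average. Asymptotic notation refers to a fixed index and a fixed instance.

\begin{definition}[Fractional iterates]
Let $\slog t=t-1$ on $[0,1]$ and $\slog t=1+\slog(\ln t)$ for $t>1$. For real $\theta$, put $\ln^{[\theta]}t=\slog^{-1}(\slog t-\theta)$ whenever $\slog t-\theta\ge-1$.
\end{definition}

Thus $\ln^{[1]}=\ln$ and $\ln^{[\theta]}\circ\ln^{[\theta']}=\ln^{[\theta+\theta']}$. Recall that $f$ is \emph{slowly varying} if $f(ct)/f(t)\to1$ for every $c>0$.

\begin{proposition}\label{prop:slog}
The following hold as $t\to\infty$.
\begin{enumerate}
\item For $c,p>0$, $\slog(ct^p)-\slog t\to0$.
\item For $\theta>0$, $\ln^{[\theta]}t$ is $t^{o(1)}$ and slowly varying.
\item For $\theta<1$ and $p>0$, eventually $\ln^{[\theta]}t\ge(\ln t)^p$ and $\ln^{[-\theta]}t\le e^{\sqrt t}$.
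\end{enumerate}
\end{proposition}
See Appendix~\ref{app:slog} for the proof. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\caption{Main symbols}\label{tab:notation}
\begin{tabular}{cl}
\toprule
$L$ & $\ln(1/\delta)$\\
$x_i$, $R$ & position of arm $i$; largest position of a good arm\\
$\Tstop$ & total number of pulls of Algorithm~\ref{alg}\\
$W(\delta)$, $V(t)$ & expected pulls per inferior arm, with and without the tests\\
$\phi^{[j]}$ & $j$-fold composition of $\phi$; negative $j$ iterates the inverse\\
\bottomrule
\end{tabular}
\end{table}

\section{Local index algorithms}
We propose two indices. Both tend to infinity with the pull count, so an arm cannot be shut out forever.

\paragraph{The super-logarithmic index.}
For a nondecreasing $h:\Real\to[0,1]$, let
\begin{equation}\label{eq:slogindex}
I_{i,n}=h(\hat x_{i,n})+\slog n .
\end{equation}

\paragraph{The banded index.}
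Call an instance \emph{$\Delta$-separated} if $x_{i^*}<R$ and $x_j>x_{i^*}+\Delta$ for all $j\ne i^*$. Its best position lies below $\rho=\min\{R,1-\Delta\}$. We assume $0<\Delta<\rho$ and define the integer $k\ge1$ and the numbers $w,D,C^*$ by
\begin{equation}\label{eq:constants}
\rho=k\Delta+w,\quad 0<w\le\Delta,\qquad D=(k+1)\Delta,\qquad C^*=\frac{2\sigma^2}{D^2-w^2}.
\end{equation}
Let $\gamma$ solve $e^{2\gamma w}=(D+w)/(D-w)$, and put $p_0=e^{-\gamma w}/2$. Given $C>C^*$, define
\[
p(u)=\begin{cases}e^{-\gamma u},&0\le u\le w,\\ p_0,&w<u\le\Delta,\end{cases}
\qquad
\phi(t)=\min\bigl\{t^{p_0^2},\,1+C\ln^{[1/k]}t\bigr\}\quad(t\ge1).
\]
Write $x\in(0,D+w]$ as $x=\ell\Delta+u$, with \emph{band} $\ell\in\{0,\ldots,k+1\}$ and \emph{offset} $u\in(0,\Delta]$. Use $(\ell,u)=(0,0)$ for $x\le0$, and $(k+1,w)$ for $x>D+w$. The index is
\begin{equation}\label{eq:bandindex}
I_{i,n}=N_{\hat x_{i,n}}^{-1}(n),\qquad\text{where}\quad N_x(\lambda)=\phi^{[\ell-1]}\bigl(\lambda^{p(u)^2}\bigr).
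\end{equation}
Each $N_x$ is an increasing bijection of $[1,\infty)$. It gives the number of pulls at which an arm that appears to be at position $x$ reaches the index value $\lambda$.

\subsection{Upper Bounds in Expectation}

\begin{theorem}\label{thm:slog}
Use the index~\eqref{eq:slogindex}. Let $j\ne i^*$ and $0<r<(x_j-x_{i^*})/2$, and suppose that $\theta=h(x_j-r)-h(x_{i^*}+r)$ is positive. Then $\E[T_j]\le(1+o(1))\ln^{[\theta]}L$.
\end{theorem}

\begin{theorem}\label{thm:band}
Use the index~\eqref{eq:bandindex} with any $C>C^*$. On every $\Delta$-separated instance and for every $j\ne i^*$,
\[
\E[T_j]\le(C+o(1))\ln^{[1/k]}L .
\]
\end{theorem}

\textbf{Proof sketch of Theorems~\ref{thm:slog} and~\ref{thm:band}:}
When both estimates are accurate, the index enforces the stated exchange rate between $j$ and $i^*$. When $i^*$ looks too bad after $s$ pulls, it may wait for a very long time. The indices are designed so that this wait is shorter than the reciprocal of its probability by a factor exponential in $s$. Bad luck therefore costs $O(1)$ in total. The full proofs are in Appendices~\ref{app:upper} and~\ref{app:band}.

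\begin{corollary}\label{cor:simple}
Let $I_{i,n}=\hat g_{i,n}+\slog n$, with $\hat g_{i,n}$ clipped to $[-R,1-R]$. Then $\E[T_j]=O(\ln^{[\theta]}L)$ whenever $0<\theta<g_j-g_{i^*}$, and
\[
\lim_{\delta\to0}\frac{\E[\Tstop]}{L}=\frac{2\sigma^2}{(\epsilon-g_{i^*})^2}.
\]
No selection rule, local or not, has a smaller limit with the same tests.
\end{corollary}

\section{Lower Bound}
Let $\nu_x$ be the law of $Y\bm1$ with $Y\sim\mathcal N(1-x,\sigma^2)$. It has position $x$, and $\KL(\nu_c\|\nu_x)=(c-x)^2/(2\sigma^2)$. For $0<x<y<1$ with $x<R$, let $\langle x,y\rangle$ be the instance in which arm $K$ has law $\nu_x$ and all other arms have law $\nu_y$.

\begin{theorem}\label{thm:lower}
For every local index and every $C<C^*$, some $\Delta$-separated instance $\langle x,y\rangle$ satisfies
\[
\limsup_{\delta\to0}\frac{W(\delta)}{\ln^{[1/k]}L}>C .
\]
\end{theorem}

The next result concerns all gaps at once. A \emph{profile} is a positive continuous function $\theta(x,y)$ on $\{0<x<y<1,\ x<R\}$. A local index \emph{attains} it if $\E[T_j]=O(\ln^{[\theta']}L)$ on every instance with $x_{i^*}<R$, for all $j\ne i^*$ and all $0<\theta'<\theta(x_{i^*},x_j)$. A \emph{chain} is a sequence $0<a_1<\dots<a_{m+1}<1$ with $a_m<R$.

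\begin{theorem}\label{thm:profile}
\begin{enumerate}
\item A profile is attained by some local index if and only if every chain satisfies
\[
\sum_{l=1}^{m}\theta(a_l,a_{l+1})\le1 .
\]
In that case it is attained by an index of the form~\eqref{eq:slogindex}.
\item Suppose that a local index has $W(\delta)=L^{o(1)}$ on every $\langle x,y\rangle$. Then there is no instance $\langle x,y\rangle$ with $y<R$ on which $W(\delta)$ is bounded by a power of $\ln L$.
\end{enumerate}
\end{theorem}
Both theorems are proved in Appendices~\ref{app:hit}--\ref{app:profile}. The proofs pass through the free run, so they also give the following.

\begin{corollary}\label{cor:regret}
Theorems~\ref{thm:slog}--\ref{thm:profile} hold for the free run, with $T_j(t)$, $V(t)$ and $t$ in place of $T_j$, $W(\delta)$ and $L$.
\end{corollary}

Taking $M=1$ and threshold $0$, so that $R=1$, gives the classical regret problem with means in $(0,1)$. In particular, a local index with subpolynomial regret on all two-armed Gaussian instances has polylogarithmic regret on none of the instances $\langle x,y\rangle$.

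\paragraph{Discussion of tightness.}
Theorems~\ref{thm:band} and~\ref{thm:lower} together give
\[
\inf_{\text{local index}}\ \sup_{\Delta\text{-separated}}\ \limsup_{\delta\to0}\frac{W(\delta)}{\ln^{[1/k]}L}
=\frac{2\sigma^2}{(k+1)^2\Delta^2-w^2}.
\]
Table~\ref{tab:values} lists some values. Functional roots are not unique, but the choice of root does not affect this identity. The proofs work for every nonnegative, continuous, strictly increasing, slowly varying $f$ with $f^{[k]}(t)\sim\ln t$. The lower bounds also hold for Bernoulli $Y$, with another positive constant in place of $C^*$, because they use only mutual absolute continuity and finite divergences.

\begin{table}[ht]
\centering
\caption{Asymptotic minimax pulls per inferior arm for local indices}\label{tab:values}
\begin{tabular}{cl|cl}
\toprule
\multicolumn{2}{c|}{MTGAI with $\max_m\xi_m=1/2$}&\multicolumn{2}{c}{Regret minimization}\\
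\midrule
$\Delta=1/4$ & $\frac{32}{3}\sigma^2\ln L$ & $\Delta=1/3$ & $6\sigma^2\ln t$\\[2pt]
$\Delta=1/6$ & $9\sigma^2\ln^{[1/2]}L$ & $\Delta=1/4$ & $4\sigma^2\ln^{[1/2]}t$\\[2pt]
$\Delta=1/8$ & $\frac{128}{15}\sigma^2\ln^{[1/3]}L$ & $\Delta=1/5$ & $\frac{10}{3}\sigma^2\ln^{[1/3]}t$\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparison with MultiTUCB}
We compare our indices with MultiTUCB and with an index that knows $\delta$. The runs for different $\delta$ are coupled through the same reward sequences. Put $c_i=2\sigma^2/\max\{g_i,\epsilon-g_i\}^2$.

\begin{proposition}\label{prop:tucb}
\begin{enumerate}
\item For the MultiTUCB index $I_{i,n}=\hat g_{i,n}-\sqrt{2\sigma^2\ln(KMn)/n}$, let $\Lambda_i=\sup_nI_{i,n}$. Assume that no gap equals $\epsilon/2$. List the arms by increasing $\Lambda_i$, and let $\mathcal P$ consist of the arms up to and including the first one with $g_i<\epsilon/2$. Almost surely on the event that the $\Lambda_i$ are distinct,
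\[
\lim_{\delta\to0}\Tstop/L=\sum_{i\in\mathcal P}c_i .
\]
For arms with laws $\nu_{x_i}$, every order has positive probability and $W(\delta)=\Theta(L)$.
\item The $\delta$-dependent index $\hat g_{i,n}-\sqrt{6\sigma^2\ln L/n}$ has $W(\delta)=O(\ln L)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:tucb}. The step of~\cite{jiang} that fails in Example~\ref{ex:counter} is in the proof of their Lemma~7, where a concentration inequality is applied with the round number in place of the pull count. Their correctness theorem is not affected.

\section{Conclusion}
Removing the clock from the index need not change the leading term of the stopping time. It raises the cost of exploration from a logarithm to a functional root of the logarithm. We determined the order of this root and its leading constant for separated instances, and characterized the orders attainable for all gaps at once.

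Our results are asymptotic and assume a unique best arm, and the exact constant is for the subgaussian class. Sharp bounds at moderate $\delta$ and the exact constant for bounded rewards remain open.

\begin{thebibliography}{99}
\bibitem{kano} H. Kano, J. Honda, K. Sakamaki, K. Matsuura, A. Nakamura and M. Sugiyama. Good arm identification via bandit feedback. \emph{Machine Learning}, 108, 2019.
\bibitem{jiang} X. Jiang, S. Hashima, K. Hatano and E. Takimoto. Multi-thresholding good arm identification with bandit feedback. arXiv:2503.10386, 2025.
\bibitem{gore} A. Gore and S. Kalyanakrishnan. Local indices are not enough: synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.
\bibitem{lai} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.
\bibitem{weber} R. Weber. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 2, 1992.
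\bibitem{lifanhong} Z. Li, W. Fan and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. \emph{Management Science}, 2025.
\bibitem{locatelli} A. Locatelli, M. Gutzeit and A. Carpentier. An optimal algorithm for the thresholding bandit problem. \emph{ICML}, 2016.
\bibitem{jourdan} M. Jourdan and C. R\'eda. An anytime algorithm for good arm identification. arXiv preprint, 2023.
\bibitem{jamieson} K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014.
\bibitem{audibert} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{degenne} R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. \emph{NeurIPS}, 2019.
\bibitem{licheung} Z. Li and W. C. Cheung. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620, 2026.
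\bibitem{xue} B. Xue, J. Cheng, Y. Wan and S. Qiu. When more objectives make identification easier: the role of preferences and feedback. arXiv:2610.18577, 2026.
\bibitem{kneser} H. Kneser. Reelle analytische L\"osungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen. \emph{J. Reine Angew. Math.}, 187, 1950.
\bibitem{szekeres} G. Szekeres. Fractional iteration of exponentially growing functions. \emph{J. Austral. Math. Soc.}, 2, 1962.
\bibitem{miltersen} P. B. Miltersen, N. V. Vinodchandran and O. Watanabe. Super-polynomial versus half-exponential circuit size in the exponential hierarchy. \emph{COCOON}, 1999.
\end{thebibliography}

\appendix
\section{Proofs of the Theoretical Results}

\subsection{Proof of Proposition~\ref{prop:slog}}\label{app:slog}
We have $\slog'=1$ on $[0,1]$ and $t\slog'(t)=\slog'(\ln t)$ for $t\ge1$. By induction over the intervals $[1,e],[e,e^e],\ldots$, the derivative is positive, continuous and nonincreasing. Hence $\slog$ is $1$-Lipschitz, and $t\slog'(t)$ is nonincreasing on $[1,\infty)$.

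For large $t$, $\slog t=3+\slog(\ln\ln\ln t)$. Since $\ln\ln\ln(ct^p)-\ln\ln\ln t\to0$, part~1 follows. Part~3 and the bound $t^{o(1)}$ follow from part~1 by applying $\slog$ to both sides of each inequality.

Finally, let $f=\ln^{[\theta]}$ with $\theta>0$. For large $t$,
\[
0<f'(t)=\frac{\slog'(t)}{\slog'(f(t))}\le\frac{f(t)}t\to0 .
\]
As $f$ commutes with $\ln$, we get $\ln f(ct)-\ln f(t)=f(\ln t+\ln c)-f(\ln t)\to0$. \qed

\subsection{Two lemmas on the tests}
Let $\tau_i$ be the first $n\ge2$ at which $\hat g_{i,n}$ passes either test. This time and the resulting verdict depend only on the rewards of arm $i$, and $T_i\le\tau_i$. For a good arm, the verdict is deletion with probability at most $\delta$~\cite[Lemma 1]{jiang}.

\begin{lemma}\label{lem:tests}
Almost surely $\tau_i/L\to c_i$. For $c>c_i$, $\E[\tau_i\mathbf 1\{\tau_i>cL\}]\to0$. Almost surely, for all small $\delta$, the verdict is acceptance if $g_i<\epsilon/2$ and deletion if $g_i>\epsilon/2$.
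\end{lemma}
\begin{proof}
Let $d=\max\{g_i,\epsilon-g_i\}>0$, and define $\hat d_n$ likewise from $\hat g_{i,n}$. Then $\hat d_n\to d$ almost surely. A test is passed if $\hat d_n>\alpha(n,\delta)$, and only if $\hat d_n\ge\alpha(n,\delta)\ge\sqrt{2\sigma^2L/n}$. The latter gives $\tau_i\to\infty$, and then $\liminf\tau_i/L\ge c_i$.

For $c>c_i$ there is $r>0$ such that, for small $\delta$, $\alpha(n,\delta)<d-r$ for all $n\ge cL-1$. This gives $\limsup\tau_i/L\le c$. By Proposition~\ref{prop:conc}, it also gives $\Prob(\tau_i>n)\le2Me^{-nr^2/(2\sigma^2)}$ for these $n$, and the second claim follows. The last claim holds because $\alpha(\tau_i,\delta)\to d$ and $\hat g_{i,\tau_i}\to g_i$.
\end{proof}

\begin{lemma}\label{lem:transfer}
If $L=8t/\sigma^2$, then $V(t)\le W(\delta)+o(1)$.
\end{lemma}
\begin{proof}
For $n\le t$ we have $\alpha(n,\delta)\ge4$. Since $|g_i|\le1$ and $\epsilon\le1$, passing a test at $n$ forces $|\hat g_{i,n}-g_i|\ge\alpha(n,\delta)/2$. This has probability at most $2Me^{-L/4}$. The index does not depend on $\delta$, so the two runs agree until a test is passed. Hence $V(t)\le W(\delta)+2KMt^2e^{-L/4}$.
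\end{proof}

\subsection{Proof of Theorem~\ref{thm:slog} and Corollary~\ref{cor:simple}}\label{app:upper}
Suppose that $I_{i,n}=I(n,\hat x_{i,n})$, where $I(s,c)$ is strictly increasing in $s\in[1,\infty)$ and nondecreasing in $c\in\Real$. Define
\[
Q(s;c,y)=\#\{n\in\{1,2,\ldots\}:I(n,y)\le I(s,c)\}.
\]

\begin{lemma}\label{lem:upper}
Let $x=x_{i^*}$, $j\ne i^*$, $0<r<(x_j-x)/2$ and $y=x_j-r$. Assume that $\sup_cQ(s;c,y)<\infty$ for every $s$. Assume also that, for some $\kappa\in(0,1)$ and all large $s$,
\begin{equation}\label{eq:safe}
Q(s;c,y)\le\exp\Bigl(\kappa\,\frac{s(c-x)^2}{2\sigma^2}\Bigr)\qquad\text{for all }c>x+r .
\end{equation}
Then $\E[T_j(t)]\le Q(t;x+r,y)+O(1)$ and $\E[T_j]\le Q(2c_{i^*}L;x+r,y)+O(1)$.
\end{lemma}
\begin{proof}
Suppose that arm $j$ receives its $(n+1)$-th pull while $i^*$ is active with $s\le m$ pulls. Then $I(n,\hat x_{j,n})\le I(s,\hat x_{i^*,s})$, so one of the following holds:
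\begin{itemize}
\item $\hat x_{j,n}<y$;
\item $I(n,y)\le I(m,x+r)$;
\item $\hat x_{i^*,s}>x+r$ and $I(n,y)\le I(s,\hat x_{i^*,s})$.
\end{itemize}
Therefore, while $i^*$ is active with at most $m$ pulls, arm $j$ has at most $Q(m;x+r,y)+B$ pulls, where
\[
B=1+\sum_{n\ge1}\mathbf 1\{\hat x_{j,n}<y\}+\sum_{s\ge1}Q(s;\hat x_{i^*,s},y)\,\mathbf 1\{\hat x_{i^*,s}>x+r\}.
\]
This variable depends on neither $m$ nor $\delta$. Its first sum is integrable by Proposition~\ref{prop:conc}. For the second, let $Z_s=s(\hat x_{i^*,s}-x)^2/(2\sigma^2)$, so that $\Prob(Z_s\ge z)\le2Me^{-z}$. For large $s$, the expectation of the $s$-th term is at most
\[
\E\bigl[e^{\kappa Z_s}\mathbf 1\{Z_s>sr^2/(2\sigma^2)\}\bigr]\le\frac{2M}{1-\kappa}\,e^{-(1-\kappa)sr^2/(2\sigma^2)} .
\]
The finitely many other terms are bounded, so $\E[B]<\infty$. Taking $m=t$ proves the first bound.

For the second, take $m=\tau_{i^*}$. Since $y>x+r$, we have $Q(m;x+r,y)\le m$. By Lemma~\ref{lem:tests},
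\[
\E[Q(\tau_{i^*};x+r,y)]\le Q(2c_{i^*}L;x+r,y)+o(1).
\]
This accounts for all pulls of $j$ unless the verdict on $i^*$ is deletion. That event has probability at most $\delta$ and is independent of $\tau_j$. It contributes at most $\delta\,\E[\tau_j]=O(\delta L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slog}]
For the index~\eqref{eq:slogindex}, $Q(s;c,y)\le\ln^{[h(y)-h(c)]}s$. Here $h(y)\ge\theta$ and $h(c)\le1$, so $Q(s;c,y)\le\ln^{[\theta-1]}s$ for all $c$. This is at most $e^{\sqrt s}$ for large $s$, which gives~\eqref{eq:safe}. Also $Q(s;x+r,y)\le\ln^{[\theta]}s$. Lemma~\ref{lem:upper} and slow variation finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
Up to an additive constant, the index is~\eqref{eq:slogindex} with $h(c)=\min\{1,\max\{0,c\}\}$. Taking $r$ small gives the bound on $\E[T_j]$. Hence $\E[\Tstop]\le\E[\tau_{i^*}]+o(L)\le(c_{i^*}+o(1))L$, and $c_{i^*}=2\sigma^2/(\epsilon-g_{i^*})^2$.

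Conversely, by Lemma~\ref{lem:tests}, for small $\delta$ any selection rule ends by accepting some arm $i$ with $g_i\le\epsilon/2$. This takes $\tau_i\sim c_iL$ pulls, and $c_i\ge c_{i^*}$. Fatou's lemma gives the matching lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:band}}\label{app:band}
We first record four facts.
\begin{enumerate}
\item[(a)] $N_x(\lambda)$ is nonincreasing in $x$. Within a band, this holds because $p$ is nonincreasing. Between bands, it holds because $p_0\le p\le1$ and $\phi(\lambda)\le\lambda^{p_0^2}$.
\item[(b)] $N_{x+\Delta}=\phi\circ N_x$ for $0<x\le\rho$, by definition.
\item[(c)] We have $\phi\sim C\ln^{[1/k]}$, so slow variation gives $\phi^{[k]}(t)\sim C\ln t$. Therefore $\ln\phi^{[-k]}(s)\sim s/C$. As $\phi(t)=t^{o(1)}$, also $\phi^{[1-k]}(s)=e^{o(s)}$.
\item[(d)] For $u\in[0,\Delta]$ and $v\in[0,w]$,
\[
\sqrt{D^2-w^2}\;\frac{p(u)}{p(v)}\le D+v-u .
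\]
If $u\le w$, the left side is a convex function of $v-u\in[-w,w]$, and equality holds at both ends. If $u>w$, the left side is at most $D/2\le D-\Delta$.
\end{enumerate}
By (a), the index has the monotonicity required in Lemma~\ref{lem:upper}. Let $x=x_{i^*}<\rho$. Choose $r>0$ such that $x+r\le\rho$ and $y=x_j-r\ge x+r+\Delta$. We have $Q(s;c,y)\le N_y(N_c^{-1}(s))$, so (a) and (b) give
\[
Q(s;x+r,y)\le\phi(s).
\]
By Lemma~\ref{lem:upper} and slow variation, it remains to check the two assumptions of that lemma.

Put $\lambda=N_c^{-1}(s)$. For every $c$ we have $\lambda\le\phi^{[-k]}(s)^{1/p_0^2}=e^{O(s)}$, so $\sup_cQ(s;c,y)$ is finite. The band of $y$ is at least $1$, since $y>\Delta$. There are three cases, and each bound below is uniform in $c$.

\emph{Case 1: the band of $y$ is at least $2$.} Then $Q(s;c,y)\le\phi(\lambda)=e^{o(s)}$.

\emph{Case 2: $y$ is in band $1$, and the band of $c$ is at most $k$.} Then $Q(s;c,y)\le\lambda\le\phi^{[1-k]}(s)^{1/p_0^2}=e^{o(s)}$.

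\emph{Case 3: $y$ is in band $1$ with offset $u$, and $c$ is in band $k+1$ with offset $v$.} Then $v\le w$, $c\ge D+v$ and $x\le y-\Delta=u$. So $c-x\ge D+v-u$. By (c) and (d),
\[
\ln N_y(\lambda)=\frac{p(u)^2}{p(v)^2}\ln\phi^{[-k]}(s)
\le(1+o(1))\frac{(c-x)^2}{D^2-w^2}\cdot\frac sC
=(1+o(1))\frac{C^*}{C}\cdot\frac{s(c-x)^2}{2\sigma^2}.
\]
Thus~\eqref{eq:safe} holds with any $\kappa\in(C^*/C,1)$. \qed

\subsection{Hitting times of a local index}\label{app:hit}
Fix any local index. Write $V_{x,y}$ for $V$ on the instance $\langle x,y\rangle$, and call the pair $(x,y)$ \emph{efficient} if $V_{x,y}(t)=t^{o(1)}$. For a single arm with law $\nu_x$ and indices $I_1,I_2,\ldots$, let
\[
H_x=H_x(\lambda)=\inf\{n\ge1:I_n\ge\lambda\}.
\]

\begin{lemma}\label{lem:hit}
For every level $\lambda$ and all integers $n,m\ge1$,
\[
\Prob(H_x\le n)\,\E[\min\{H_y,m\}]\le V_{x,y}(K\max\{n,m\}).
\]
\end{lemma}
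\begin{proof}
Consider the first $n+(K-1)m$ rounds of the free run on $\langle x,y\rangle$. Let $H^{(j)}$ be the hitting time of arm $j$, and suppose that $H^{(K)}\le n$.

If arm $K$ is pulled more than $n$ times, it was at some point selected with index at least $\lambda$. Every other index was then at least $\lambda$, so each arm $j<K$ has at least $H^{(j)}$ pulls. Otherwise, the arms $j<K$ have at least $(K-1)m$ pulls in total. In both cases their total is at least $\sum_{j<K}\min\{H^{(j)},m\}$. Take expectations and use the independence of the arms.
\end{proof}

Assume from now on that some pair is efficient, and let
\[
\lambda^*=\sup\{\lambda:\Prob(H_x(\lambda)<\infty)>0\}\in(-\infty,\infty].
\]
The laws $\nu_x$ are mutually absolutely continuous, so $\lambda^*$ does not depend on $x$. Almost surely $I_n\le\lambda^*$ for all $n$. In fact $I_n<\lambda^*$. Otherwise, with positive probability, arm $K$ would never be pulled more than $n$ times, because it loses all ties. That would make every $V_{x,y}$ linear in $t$. It follows that $H_x(\lambda)\to\infty$ almost surely as $\lambda\uparrow\lambda^*$, for every $x$.

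Fix $\eta\in(0,1/2]$ and define the quantiles
\[
\nlo_x=\inf\{n:\Prob(H_x\le n)\ge\eta\},\qquad
\nhi_x=\inf\{n:\Prob(H_x\le n)\ge1-\eta\}.
\]
Both tend to infinity as $\lambda\uparrow\lambda^*$. Call a position $y$ \emph{finite} if $(x,y)$ is efficient for some $x$. In that case $H_y<\infty$ almost surely for every $\lambda<\lambda^*$: apply Lemma~\ref{lem:hit} with a fixed $n$ such that $\Prob(H_x\le n)>0$, and let $m\to\infty$. So the quantiles of a finite position are finite.

\begin{lemma}\label{lem:quant}
Let $(x,y)$ be efficient. The following hold as $\lambda\uparrow\lambda^*$.
\begin{enumerate}
\item If $x$ is finite, then eventually
\[
\nhi_y\le\frac{V_{x,y}(K\nhi_x)}{\eta(1-\eta)}\qquad\text{and}\qquad
\nlo_y\le\frac{V_{x,y}(K\nhi_x)}{(1-\eta)^2}.
\]
\item If $c$ is any finite position, then $\ln\nhi_y\le\bigl(\KL(\nu_c\|\nu_x)+o(1)\bigr)\nlo_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
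For part~1, put $A=V_{x,y}(K\nhi_x)/(1-\eta)$, which is $o(\nhi_x)$. Lemma~\ref{lem:hit} with $n=m=\nhi_x$ gives $\E[\min\{H_y,\nhi_x\}]\le A$. By Markov's inequality, $\Prob(H_y\ge z)\le A/z$ for $0<z\le\nhi_x$. Take $z=A/\eta$ and $z=A/(1-\eta)$.

For part~2, let $n=\nlo_c$ and $J=\KL(\nu_c\|\nu_x)$. Whether the index reaches $\lambda$ within $n$ pulls depends only on the seed and the first $n$ rewards. Under $\nu_c$ this event has probability at least $\eta$. By the law of large numbers, the log-likelihood ratio of these rewards is at most $(J+o(1))n$ with $\nu_c$-probability tending to $1$. Changing measure gives
\[
\Prob(H_x\le n)\ge e^{-(J+o(1))n}.
\]
Also $\Prob(H_y\ge\nhi_y)>\eta$. Lemma~\ref{lem:hit} with $m=\nhi_y$ now yields
\[
\eta\,\nhi_y\,e^{-(J+o(1))n}\le\max\{n,\nhi_y\}^{o(1)} .
\]
Taking logarithms proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
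Let $f=\ln^{[1/k]}$. Suppose that $\limsup W(\delta)/f(L)\le C$ on every $\Delta$-separated $\langle x,y\rangle$. We show that $C\ge C^*$. By Lemma~\ref{lem:transfer} and slow variation, these instances satisfy
\[
V_{x,y}(t)\le(C+o(1))f(t).
\]
In particular, they are efficient.

Choose $0<u<u'<w$. Then choose $\Delta'>\Delta$ close enough to $\Delta$ that $u'+k\Delta'<R$ and $u'+(k+1)\Delta'<1$. Put
\[
a_l=u+l\Delta',\qquad b_l=u'+l\Delta',\qquad l=0,\ldots,k+1 .
\]
Consecutive terms of either sequence form a $\Delta$-separated instance, so all positions with $l\ge1$ are finite.

Apply the first inequality of Lemma~\ref{lem:quant}(1) to the $k-1$ pairs $(a_1,a_2),\ldots,(a_{k-1},a_k)$. By slow variation, $\nhi_{a_k}=O(f^{[k-1]}(\nhi_{a_1}))$. Next apply the second inequality to $(a_k,a_{k+1})$, and repeat both steps for the $b_l$. Since $f^{[k]}=\ln$, with $C_\eta=C/(1-\eta)^2$ we obtain
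\[
\nlo_{a_{k+1}}\le(C_\eta+o(1))\ln\nhi_{a_1},\qquad
\nlo_{b_{k+1}}\le(C_\eta+o(1))\ln\nhi_{b_1}.
\]
Now apply Lemma~\ref{lem:quant}(2) to the first pair of each sequence, with $c$ the last term of the \emph{other} sequence:
\[
\ln\nhi_{a_1}\le\Bigl(\frac{(b_{k+1}-a_0)^2}{2\sigma^2}+o(1)\Bigr)\nlo_{b_{k+1}},\qquad
\ln\nhi_{b_1}\le\Bigl(\frac{(a_{k+1}-b_0)^2}{2\sigma^2}+o(1)\Bigr)\nlo_{a_{k+1}}.
\]
Multiply the four inequalities, cancel the quantiles, let $\lambda\uparrow\lambda^*$ and take square roots. This gives
\[
C_\eta\ge\frac{2\sigma^2}{(b_{k+1}-a_0)(a_{k+1}-b_0)}=\frac{2\sigma^2}{(k+1)^2\Delta'^2-(u'-u)^2}.
\]
Letting $\eta\downarrow0$, $\Delta'\downarrow\Delta$, $u\downarrow0$ and $u'\uparrow w$ gives $C\ge C^*$. \qed

\subsection{Proof of Theorem~\ref{thm:profile}}\label{app:profile}
Take $\eta=1/2$ and write $n_x=\nlo_x=\nhi_x$. Lemma~\ref{lem:transfer} turns each assumed bound on $W$ into the same bound on $V$.

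\emph{Necessity in part 1.} Suppose that the profile is attained. It is positive, so every pair is efficient. Given a chain, choose $a_0\in(0,a_1)$ and $0<\theta_l<\theta(a_l,a_{l+1})$. Lemma~\ref{lem:quant}(1) and Proposition~\ref{prop:slog}(1) give
\[
\slog n_{a_{l+1}}\le\slog n_{a_l}-\theta_l+o(1),\qquad l=1,\ldots,m .
\]
Lemma~\ref{lem:quant}(2), for the pair $(a_0,a_1)$ and $c=a_{m+1}$, gives $\ln n_{a_1}=O(n_{a_{m+1}})$. Hence
\[
\slog n_{a_1}\le\slog n_{a_{m+1}}+1+o(1).
\]
Adding these inequalities yields $\sum_l\theta_l\le1$. Let $\theta_l\uparrow\theta(a_l,a_{l+1})$.

\emph{Sufficiency in part 1.} Let $h(c)$ be the supremum of $\sum_l\theta(a_l,a_{l+1})$ over chains whose last term is at most $c$, and $0$ if there is no such chain. Then $h$ is nondecreasing with values in $[0,1]$. A chain that ends at or before $x<R$ can be extended through $x$ to any $y\in(x,1)$. Therefore $h(y)-h(x)\ge\theta(x,y)$. By continuity, for $\theta'<\theta(x_{i^*},x_j)$ and small $r$,
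\[
h(x_j-r)-h(x_{i^*}+r)\ge\theta(x_{i^*}+r,x_j-r)>\theta' .
\]
Theorem~\ref{thm:slog} applies.

\emph{Part 2.} Every pair is efficient. Suppose that $V_{x,y}(t)=O((\ln t)^q)$ for some $x<y<R$ and $q>0$. Choose $a\in(0,x)$ and $z\in(y,1)$. Lemma~\ref{lem:quant}(1) gives $n_y=O((\ln n_x)^q)$ and $n_z\le n_y^{o(1)}$, so $n_z=o(\ln n_x)$. But Lemma~\ref{lem:quant}(2), for the pair $(a,x)$ and $c=z$, gives $\ln n_x=O(n_z)$. This is a contradiction. \qed

\medskip
Corollary~\ref{cor:regret} follows as well. Lemma~\ref{lem:upper} covers the free run, and the lower bounds used $W$ only to bound $V$.

\subsection{Proof of Proposition~\ref{prop:tucb}}\label{app:tucb}
\emph{Part 1.} The index of arm $i$ converges to $g_i$, so $\Lambda_i$ is finite. If $\Lambda_i<\Lambda_j$, there is an $n_{ij}$, independent of $\delta$, with $I_{j,n_{ij}}>\Lambda_i$. Arm $j$ then has at most $n_{ij}$ pulls while arm $i$ is active. For small $\delta$, every $\tau_j$ exceeds all the $n_{ij}$. So the arms reach their verdicts in the order of the $\Lambda_i$, and arms that have no verdict at the end have $O(1)$ pulls. Lemma~\ref{lem:tests} gives the limit.

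For the laws $\nu_{x_i}$, the $\Lambda_i$ are independent and finite, and their supports are unbounded above because $\Lambda_i\ge I_{i,1}$. So every strict order has positive probability. In particular, an inferior arm comes first with positive probability, and Fatou's lemma gives $W(\delta)=\Omega(L)$. The bound $O(L)$ follows from $T_j\le\tau_j$.

\emph{Part 2.} This is the usual UCB argument. Put $\beta_n=\sqrt{6\sigma^2\ln L/n}$ and $c=2\max_ic_i$. Consider the event that $i^*$ is not deleted, all $\tau_i\le cL$, and $|\hat g_{i,n}-g_i|<\beta_n$ for all $i$ and all $n\le cL$. By Proposition~\ref{prop:conc} and Lemma~\ref{lem:tests}, its complement has probability $o(1/L)$ and contributes $o(1)$ to $W(\delta)$. On the event, the index of $i^*$ stays below $g_{i^*}$. So arm $j$ can be selected after $n$ pulls only if $g_j-2\beta_n<g_{i^*}$, that is, $n<24\sigma^2\ln L/(g_j-g_{i^*})^2$. \qed

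\end{document}
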